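# Harm Budgets: Matching High-Accuracy Bounds for Generalized-Smooth Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

ClipVR-MGDA finds an $\epsilon$-Pareto stationary point with $\mathcal O(\epsilon^{-3})$ stochastic gradients when the mean-square smoothness of each objective is a subquadratic function $g$ of its gradient norm. The exponent is optimal, but the known lower bound involves only $g(0)$, while the upper bound evaluates $g$ at a large gradient. We show that the right coefficient depends on a *harm budget* $H$, the amount by which an objective may exceed its initial value.

Consider at least two objectives with initial gap $\Delta$ and noise level $\sigma$, and suppose $g(\lambda u)\le\lambda^\nu g(u)$ for $\lambda\ge1$. For each fixed finite $H$ and all sufficiently small $\epsilon$, the dimension-free minimax complexity is $\Theta(\Delta\sigma\, g(m_H)\,\epsilon^{-3})$, where $m_H$ solves an explicit scalar equation. The hidden factors depend only on $\nu$, the number of objectives and, when $\sigma>m_H$, the ratio $g(\sigma)/g(0)$. The lower bound holds for all randomized algorithms. Large finite budgets recover the single-objective complexity, uniformly in $\Delta$, if and only if $\int^\infty du/\sqrt{g(u)}$ diverges.

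## 1 Introduction

Multi-objective optimization (MOO) seeks one parameter vector that performs well on several losses:

$$\min_{x\in\mathbb R^d}F(x):=\big(f^1(x),\dots,f^K(x)\big),\qquad f^k(x)=\mathbb E_\xi[f^k(x;\xi)].$$

For nonconvex losses, the usual target is a Pareto stationary point, where some convex combination of the gradients vanishes.

This target alone does not separate MOO from scalar optimization. A stationary point of $f^1$ is Pareto stationary, however large the other losses are. One reason to use the multiple-gradient descent algorithm (MGDA) is that it also keeps every objective under control. We measure this control by requiring $f^k(\hat x)\le f^k(x_0)+H$ for all $k$. The budget $H=0$ forbids any harm, and $H=\infty$ gives plain Pareto stationarity.

Zhuo, Yang and Zhou (2026) recently proposed ClipVR-MGDA for objectives whose mean-square smoothness at $x$ is $g(\|\nabla f^k(x)\|)$. Their proof keeps all objectives below a fixed level, so it implicitly meets a finite budget. It pays for the smoothness at a bound on the largest gradient below that level. Their optimality claim rests on a scalar lower bound that does not see the growth of $g$.

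The gap between these bounds reflects a feature of MOO. Near a scalar stationary point the gradient is small. Near a Pareto stationary point the individual gradients can be large, and so can their smoothness parameters. This leads to our question:

> *How many stochastic gradients are needed to reach Pareto stationarity under generalized smoothness if no objective may rise by more than $H$?*

### 1.1 Our Contributions

We keep the smoothness inequality of Zhuo et al. and replace their subquadratic growth condition by $g(\lambda u)\le\lambda^\nu g(u)$, for any finite $\nu$. All bounds hold for sufficiently small $\epsilon$, with the other parameters fixed.

**A lower bound specific to MOO.** With two objectives, every randomized algorithm needs $\Omega(\Delta\min\{\sigma,m_H\}\,g(m_H)\,\epsilon^{-3})$ queries in high dimension. This can exceed the single-objective complexity by an arbitrarily large factor.

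**A matching algorithm for every budget.** A variance-reduced MGDA variant needs $\mathcal O(K\log(2K)\,\Delta\sigma\,g(\max\{\sigma,m_H\})\,\epsilon^{-3})$ queries. For fixed $g$, $K$ and $\sigma$, our bounds and the scalar lower bound together determine the joint dependence of the leading term on $\Delta$ and $H$.

**How far the ClipVR-MGDA bound can be improved.** Take $g(u)=1+u^\rho$, $\sigma\le1$, $\Delta\ge2$ and $H=\mathcal O(\Delta)$. For $\rho<2$, the existing bound multiplies $\Delta\sigma\epsilon^{-3}$ by a factor of order at least $\Delta^{\rho/(2-\rho)}$. We show that this factor is unavoidable for $\rho<1$. The optimal factor is $\Delta/\log\Delta$ for $\rho=1$ and $\Delta^\rho$ for every $\rho>1$. For $\rho>2$ it remains $\Delta^\rho$ at every finite budget, although it is $1$ at $H=\infty$.

## 2 Related Works

**Multi-objective optimization.** Common descent methods were developed by Fliege and Svaiter (2000) and Désidéri (2012). CAGrad (Liu et al., 2021) and SDMGrad (Xiao et al., 2023) add a reference gradient to the common direction, a device that we also use. Zhang et al. (2024) analyze stochastic MGDA under generalized smoothness. The rate $\epsilon^{-3}$ was obtained by Fernando et al. (2024) for smooth objectives with bounded gradients, and by Zhuo et al. (2026) in our setting. Sampaio (2025) derives lower bounds for smooth MOO by lifting scalar instances.

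**Variance reduction.** SPIDER (Fang et al., 2018) attains the lower bound of Arjevani et al. (2023), which builds on the zero-chains of Carmon et al. (2020). From Arjevani et al. we take the ideas of a smoothly gated chain and of revealing its next link with small probability. Our algorithm combines SPIDER with the selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

**Generalized smoothness.** Gradient-dependent smoothness was introduced by Zhang et al. (2020) and extended by Li et al. (2023). Chen et al. (2023) and Reisizadeh et al. (2023) retain the scalar rate $\epsilon^{-3}$ under such conditions.

The closest lower bounds that we know are those of Liang and Luo (2026). They settle scalar $(L_0,L_1)$-smooth optimization without mean-square smoothness, where $L_1$ enters only a lower-order term. They also make finite sums hard by adding linear terms that cancel. We use cancelling slopes too. Their components are unbounded below, whereas each of our objectives must flatten out, and so has an easy stationary region that we must place beyond the budget.

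Bounds on the gradient in terms of the function gap appear in Li et al. (2023) and Tyurin (2024). Our potential uses a concave transformation of the gap, of the kind used by Kovalev and Malinovsky (2026) to make a function Lipschitz.

## 3 Preliminaries on Generalized-Smooth Functions

**Definition 1.** A *growth function* with exponent $\nu\ge2$ is a continuous non-decreasing $g:[0,\infty)\to(0,\infty)$ such that $g(\lambda u)\le\lambda^\nu g(u)$ for all $\lambda\ge1$ and $u\ge0$.

Examples include $L_0+L_1u^\rho$ for every $\rho>0$.

**Definition 2.** A differentiable $f$ is *globally $g$-smooth* if

$$\|\nabla f(x)-\nabla f(y)\|\le g(\|\nabla f(x)\|)\,\|x-y\|\qquad\text{for all }x,y.$$

For affine $g$, this is the asymmetric class discussed by Chen et al. (2023). Define

$$\Gamma(u)=\int_0^u\frac{dv}{g(v)},\qquad \Psi(u)=\int_0^u\Gamma(v)\,dv=\int_0^u\frac{u-v}{g(v)}\,dv,\qquad M=\Psi^{-1}.$$

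The functions $\Gamma$ and $M$ are increasing, concave and zero at the origin. Moreover,

$$u/g(u)\le\Gamma(u),\qquad \Psi(u)\le u\Gamma(u)\le2\Psi(u).\tag{1}$$

**Proposition 1.** *If $f$ is globally $g$-smooth and bounded below, then $\|\nabla f(x)\|\le M(f(x)-\inf f)$ for every $x$.*

The proof is in Appendix D. Since $M$ is finite for every $g$, bounding gradients requires no subquadratic condition.

## 4 Multi-Objective Optimization and Existing Bounds

### 4.1 Problem Formulation

Let $\mathcal W$ be the probability simplex, and put $\mathcal R(x)=\min_{w\in\mathcal W}\|\sum_kw_k\nabla f^k(x)\|$.

**Definition 3.** A point $x$ is *$\epsilon$-Pareto stationary* if $\mathcal R(x)\le\epsilon$. It is *$H$-admissible* if $f^k(x)\le f^k(x_0)+H$ for every $k$.

In each round, an algorithm chooses finitely many pairs $(k,x)$. A fresh sample $\xi$ is then drawn, and the algorithm receives $\nabla f^k(x;\xi)$ for each pair. Each pair counts as one query. This model includes SPIDER and ClipVR-MGDA.

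### 4.2 Existing Bounds for Stochastic MOO

Zhuo et al. assume that $\varphi(u)=u^2/(2g(2u+a_0))$ is non-decreasing and unbounded, for some $a_0>0$. Their stopping argument keeps every gap below a level $\bar F\ge\Delta$ with high probability, so the iterates are $\bar F$-admissible. Their query bound is of order at least $\Delta\sigma g(\widetilde M)\epsilon^{-3}$, where $\widetilde M=\sup\{u:\varphi(u)\le\bar F\}$.

**Table 1.** Coefficient of $\Delta\sigma\epsilon^{-3}$ for fixed $K\ge2$ and small $\epsilon$.

| Result | Type | Budget | Coefficient |
|---|---|---|---|
| Arjevani et al. (2023) | lower | any | $g(0)$ |
| Zhuo et al. (2026) | upper | $\bar F$ | at least $g(\widetilde M)$ |
| **Theorem 1** | lower | any finite $H$ | $\min\{1,m_H/\sigma\}\,g(m_H)$ |
| **Theorem 2** | upper | any finite $H$ | $g(\max\{\sigma,m_H\})$ |

## 5 Sample Complexity under a Harm Budget

For $m>0$, define

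$$\omega_m(u)=\min\Big\{1,\ \frac mu,\ \sqrt{\frac{g(m)}{g(u)}}\Big\}.$$

This weight equals $1$ on $[0,m]$. It is non-increasing in $u$ and non-decreasing in $m$. The *critical gradient scale* $m_H$ is the smallest $m>0$ such that

$$\int_\Delta^{2\Delta+H}\omega_m(M(v))\,dv=\Delta.\tag{2}$$

The integral is continuous in $m$, tends to $0$ as $m\to0$, and is at least $\Delta$ at $m=M(2\Delta)$. Hence $m_H$ exists, is non-increasing in $H$, and satisfies $m_H\le M(2\Delta)\le2M(\Delta)$.

Equation (2) has the following interpretation. An objective with gap $v$ can have gradient norm $M(v)$. Multiplying it by $\omega_m(M(v))$ makes it no steeper, and no more expensive to track, than an objective with gradient norm $m$. That weight is also its exchange rate against an unweighted objective. The equation says that spending the budget buys a decrease of about $\Delta$.

### 5.1 Instance and Algorithm Design

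The hard instance has two ingredients.

- **A front that is steep throughout the budget.** We build two objectives on the plane whose Pareto stationary points form one line. At each admissible point of this line, some objective has weight $w_k$ and slope $U_k$ with $w_k^2g(U_k)\gtrsim g(m_H)$. We stretch the coordinate along the line so that global $g$-smoothness also holds between distant points.
- **One hidden chain for each part of the front.** Each chain splits into a very smooth public part, which carries the decrease in value, and a bounded signal, which points to the next link. Only the signal is noisy. We can therefore switch the noise off where gradients are small, without revealing the chain or creating new stationary points.

The algorithm uses the parameters

$$\bar m=\max\{\sigma,m_H\},\quad \bar\mu=\max\{\bar m,M(\Delta+H)\},\quad \vartheta=\frac H{\Delta+H},\quad a=6^{-\nu/2},$$

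$$\delta=\frac{a^2\epsilon}{600},\quad \eta=\frac{\delta}{g(5\bar\mu)},\quad T=\Big\lfloor\frac{2\Delta}{\eta\delta}\Big\rfloor+1,\quad p=\lceil\log_2(2K)\rceil .$$

**Algorithm 1 (Budgeted VR-MGDA).** Each objective has its own epochs. For $t=0,\dots,T-1$:

1. Start a new epoch for each $k$ that has none running. Average $\lceil\epsilon^{-3/2}\rceil$ stochastic gradients at $x_t$, and let $\hat u$ be the norm of this *pilot*. Let $\mu^k$ be the projection of $\hat u-2\bar m$ onto $[\bar m,\bar\mu]$. Set $\omega^k=\omega_{\bar m}(\mu^k)$, and set $\beta^1=1$ and $\beta^k=\omega^k$ for $k\ge2$. The epoch length and batch sizes are
$$q=\Big\lfloor\frac{\sigma}{\eta g(5\mu^k)}\Big\rfloor,\qquad S_1=\big\lceil(\beta^k\sigma/\delta)^2\big\rceil,\qquad S_2=\lceil S_1/q\rceil .$$
The epoch uses $Q=4p$ copies of the estimator, increased to $Q=4p+2\lceil\log_2(1/\epsilon)\rceil$ if $t<\epsilon^{-7/4}$.
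2. Update every copy with independent samples. At the start of an epoch, set it to $\nabla f^k_{S_1}(x_t)$. Otherwise add $\nabla f^k_{S_2}(x_t)-\nabla f^k_{S_2}(x_{t-1})$, using one batch at both points. Let $v_t^k$ be the copy that centers the smallest closed ball containing more than half of the copies.
3. Let $d_t$ be the minimum-norm point in the convex hull of $G^k_t=\vartheta v_t^1+\omega^kv_t^k$, $k\in[K]$.
4. If $\sum_{i\le t}\|d_i\|\le111\delta(t+1)/a$, return a uniformly chosen point among $x_0,\dots,x_t$. Otherwise set $x_{t+1}=x_t-\eta d_t/\|d_t\|$, with no move if $d_t=0$.

The algorithm returns $x_0$ if it runs out of iterations or would exceed the query bound of Theorem 2.

### 5.2 Technical Assumptions

Fix $\Delta,\sigma>0$ and a growth function $g$ with exponent $\nu$.

**Assumption 1.** Each $f^k$ is twice differentiable on $\mathbb R^d$, and $f^k(x_0)-f^{k,*}\le\Delta$, where $f^{k,*}=\inf f^k$.

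**Assumption 2.** Each $\nabla f^k(x;\xi)$ has mean $\nabla f^k(x)$ and variance at most $\sigma^2$.

**Assumption 3.** For all $k$, $x$ and $y$,

$$\mathbb E\|\nabla f^k(x;\xi)-\nabla f^k(y;\xi)\|^2\le g(\|\nabla f^k(x)\|)^2\|x-y\|^2 .$$

By Jensen's inequality, each $f^k$ is globally $g$-smooth.

Let $N_H(\epsilon)$ be the least number of queries with which some randomized algorithm returns an $H$-admissible $\epsilon$-Pareto stationary point with probability at least $2/3$, on every instance satisfying these assumptions, in every dimension. The algorithm knows $g,\Delta,\sigma,H,K$ and $\epsilon$.

### 5.3 Complexity Analysis

Throughout, $c$ and $C$ are positive constants that depend only on $\nu$. The threshold implicit in "sufficiently small $\epsilon$" may depend on $g,\Delta,\sigma,H$ and $K$.

**Theorem 1 (Lower bound).** *Let $K\ge2$ and $0\le H<\infty$. For all sufficiently small $\epsilon$,*

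$$N_H(\epsilon)\ge c\,\frac{\Delta\min\{\sigma,m_H\}\,g(m_H)}{\epsilon^3}.$$

*This holds even if queries also return the sample values $f^k(x;\xi)$. Queries need not be admissible.*

**Theorem 2 (Upper bound).** *Let $0\le H<\infty$. For all sufficiently small $\epsilon$,*

$$N_H(\epsilon)\le CK\log(2K)\,\frac{\Delta\sigma\,g(\max\{\sigma,m_H\})}{\epsilon^3},\qquad N_\infty(\epsilon)\le C\,\frac{\Delta\sigma g(\sigma)}{\epsilon^3}.$$

*Algorithm 1 attains the first bound. With probability tending to one as $\epsilon\to0$, all its iterates are $H$-admissible.*

The proofs are in Appendices B and C. We also use the scalar bound of Arjevani et al. (2023), which Appendix B.5 verifies in our model:

$$N_H(\epsilon)\ge N_\infty(\epsilon)\ge c\,\Delta\sigma g(0)\epsilon^{-3}.\tag{3}$$

If $\sigma\le m_H$, the two theorems match. Otherwise $g(0)\le g(m_H)\le g(\sigma)$, and we combine Theorem 2 with (3). This gives the following characterization.

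**Corollary 1.** *For $K\ge2$, finite $H$ and sufficiently small $\epsilon$,*

$$N_H(\epsilon)=\Theta\big(\Delta\sigma\,g(m_H)\,\epsilon^{-3}\big).$$

*The constants depend only on $\nu$, $K$ and, when $\sigma>m_H$, the ratio $g(\sigma)/g(0)$.*

**Corollary 2 (When a budget removes the cost of generalized smoothness).** *Fix $g$, $\sigma$ and $K\ge2$.*

1. *If $\int_0^\infty du/\sqrt{g(u)}=\infty$, then for every $\Delta$ there is a finite $H$ such that $N_H(\epsilon)=\Theta(N_\infty(\epsilon))$ as $\epsilon\to0$, with constants independent of $\Delta$.*
2. *If the integral converges, then*
$$\inf_{H<\infty}\ \liminf_{\epsilon\to0}\frac{N_H(\epsilon)}{N_\infty(\epsilon)}\longrightarrow\infty\qquad\text{as }\Delta\to\infty .$$

## 6 Examples

Let $g(u)=1+u^\rho$, $\sigma\le1$ and $\Delta\ge2$, and write $\Lambda=2+H/\Delta$. Table 2 evaluates Corollary 1, up to factors depending on $\rho$ and $K$. The calculation is in Appendix D.3.

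**Table 2.** Coefficient of $\Delta\sigma\epsilon^{-3}$. At $H=\infty$, the optimal coefficient is $1$ in every row.

| Growth | Optimal coefficient for finite $H$ | Bound of Zhuo et al. |
|---|---|---|
| $0<\rho<1$ | $1+(\Delta/\Lambda^{1-\rho})^{\rho/(2-\rho)}$ | at least $\Delta^{\rho/(2-\rho)}$ |
| $\rho=1$ | $1+\Delta/(\log\Lambda\cdot\log(\Lambda\Delta))$ | at least $\Delta$ |
| $1<\rho<2$ | $1+(\Delta/\log\Lambda)^\rho$ | at least $\Delta^{\rho/(2-\rho)}$ |
| $\rho=2$ | $1+(\Delta/\log\Lambda)^2$ | not covered |
| $\rho>2$ | $\Delta^\rho$ | not covered |

Under sublinear growth, a budget polynomial in $\Delta$ restores the scalar complexity. For $\rho=1$ this requires $\log\Lambda$ of order $\sqrt\Delta$, and for $1<\rho\le2$ it requires $\log\Lambda$ of order $\Delta$. For $\rho>2$, finite budgets save only a constant factor.

## 7 Conclusion

Under mean-square generalized smoothness, the leading cost of Pareto stationarity depends on how much harm is tolerated, through the scale $m_H$ defined by (2). Our results are asymptotic in $\epsilon$ with $H$ fixed, and the lower bound uses a dimension polynomial in $1/\epsilon$. We have not optimized the dependence on $K$. For $\sigma>m_H$, a gap of at most $g(\sigma)/g(0)$ remains.

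# Appendix

## A Technical Lemmas for the Hard Instance

Fix $H<\infty$ and $\kappa\in(0,1/4]$. Write $m=m_H$ and $\bar U=M(2\Delta+H)$.

### A.1 Slopes along the Pareto Front

**Lemma 1.** *There are $R>0$ and smooth functions $U_1,U_2:\mathbb R\to(0,\bar U]$, with compactly supported derivatives and $U_1(s)=U_2(-s)$, that have the following properties. Put*

$$w^*(s)=\frac{(U_2(s),U_1(s))}{U_1(s)+U_2(s)},\qquad E(s)=\int_0^sU_2(r)\,dr-\Psi(U_2(s)).$$

*(a) At every $s$, $\ \max_k\Gamma(U_k)\cdot\big(|U_1'|/U_1+|U_2'|/U_2\big)<1$.*

*(b) At every $s$, some $k$ satisfies $U_k\ge\kappa m/2$ and $(w_k^*)^2g(U_k)\ge\kappa^\nu g(m)/8$.*

*(c) $E\ge-12\nu\sqrt\kappa\,\Delta$ on $[-R,R]$, and $E(R)>H+\Delta$.*

*Proof.* We first construct Lipschitz functions. Let $V(u)=\kappa\max\{u,m\}\,\omega_m(u)$. Thus $V(u)=\kappa m$ for $u\le m$, and

$$V(u)=\kappa\min\big\{m,\ u\sqrt{g(m)/g(u)}\big\}\qquad\text{for }u\ge m.$$

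By Definition 1, $\log V$ is $(\nu/2)$-Lipschitz as a function of $\log u$.

Let $U$ solve $U'=U/(2\nu\Gamma(U))$ with $U(0)=\kappa m$. It reaches $\bar U$ at a finite time $R$, after which we keep it constant. For $s\ge0$, set $(U_1,U_2)=(V(U),U)$, so that $U_1\le\kappa m\le U_2$. The two functions agree at $0$, and we extend them by $U_1(s)=U_2(-s)$.

The left side of (a) is at most $(1+\nu/2)/(2\nu)\le1/2$ almost everywhere.

For (b), assume by symmetry that $s\ge0$. If $U_1=\kappa m$, then $w_1^*\ge1/2$ and $g(U_1)\ge\kappa^\nu g(m)$. Otherwise,

$$w_2^*\ge\frac{U_1}{2U_2}=\frac\kappa2\sqrt{\frac{g(m)}{g(U_2)}}.$$

In either case, (b) holds with a factor of two to spare.

For (c), convexity gives $\Psi(\kappa m)\le2\kappa\Delta$. On $[0,R]$ we have $(\Psi(U))'=U/(2\nu)$, so

$$E(s)=(2\nu-1)\Psi(U(s))-2\nu\Psi(\kappa m).$$

This is at least $-2\kappa\Delta$, and it exceeds $H+2\Delta$ at $s=R$. On $[-R,0]$, a change of variables gives

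$$E(s)\ge-2\kappa\Delta-2\nu\int_{\kappa m}^{\bar U}\frac{V(u)\Gamma(u)}u\,du .$$

Split the integral at $M_1=M(\Delta)\ge m/2$. By (1) and $\log x\le\sqrt x$, the lower part is at most

$$\kappa m\,\Gamma(M_1)\log\frac{M_1}{\kappa m}\le\sqrt{2\kappa}\,M_1\Gamma(M_1)\le3\sqrt\kappa\,\Delta .$$

On the upper part, $V(u)/u\le2\kappa\,\omega_m(u)$. Substituting $v=\Psi(u)$ and using (2) bounds that part by $2\kappa\Delta$. Hence $E\ge-11\nu\sqrt\kappa\,\Delta$.

Finally, convolve $U_1$ and $U_2$ with a narrow even mollifier. The functions are Lipschitz and bounded away from zero, so their ratios to the originals tend uniformly to one. Their derivatives are local averages of the original derivatives. The slack above therefore preserves (a)–(c). ∎

### A.2 A Planar Landscape

For $0<U\le\bar U$, let $g_U(v)=g(v)$ if $v\le U$, and $g_U(v)=g(0)$ otherwise. Define

$$P(z;U)=\max_{0\le u\le\bar U}\Big\{uz-\int_U^u\frac{v-U}{g_U(v)}\,dv\Big\},$$

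$$\psi_2(z,s)=\int_0^sU_2(r)\,dr+P(z;U_2(s)),\qquad \psi_1(z,s)=\psi_2(-z,-s).$$

Write $u_k=|\partial_z\psi_k|$.

**Lemma 2.** *The functions $\psi_k$ vanish at the origin and have bounded, Lipschitz gradients. Moreover:*

*(a) $u_k(0,s)=U_k(s)$, and $|\partial_z\psi_k(z,s)-\partial_z\psi_k(z',s)|\le g(u_k(z,s))\,|z-z'|$.*

*(b) $\psi_k\ge-12\nu\sqrt\kappa\,\Delta$ when $|s|\le R$. The set*
$$\mathcal A=\{(z,s):|s|\le R,\ \max_k\psi_k(z,s)\le H+\Delta\}$$
*is compact and does not meet the lines $s=\pm R$.*

*(c) For $w\in\mathcal W$, we have $w_1\nabla\psi_1+w_2\nabla\psi_2=0$ exactly when $z=0$ and $w=w^*(s)$.*

*Proof.* The function $Z(u)=(u-U)/g_U(u)$ is continuous. Since $g$ is non-decreasing,

$$Z(u')-Z(u)\ge(u'-u)/g(u)\qquad\text{for }u<u'.\tag{4}$$

The maximizer $u$ in $P$ is therefore unique. For $z\ge0$, it equals $\min\{U+g(0)z,\bar U\}$. For $-U/g(0)\le z\le0$, it solves $u+g(u)|z|=U$. For smaller $z$, it is zero. These formulas and (4) show that $u$ is Lipschitz in $(z,U)$. By the envelope theorem,

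$$\partial_zP=u,\qquad \partial_UP=\begin{cases}\Gamma(u)-\Gamma(U),&z\le0,\\ (u-U)/g(0),&z\ge0.\end{cases}$$

This gives the stated regularity, and (4) gives (a). Also $P(0;U)=0$.

Taking $u=0$ and $u=U$ in the maximum shows that $P\ge-\Psi(U)$ and $P\ge Uz$. Thus $\psi_2(z,s)\ge E(s)$, and $\psi_2\to\infty$ as $z\to\infty$, uniformly for $|s|\le R$. Lemma 1(c) and symmetry give (b).

At $z=0$, we have $\nabla\psi_1=-U_1(1,1)$ and $\nabla\psi_2=U_2(1,1)$. To prove (c), it remains to show that the gradients are linearly independent when $z\ne0$. By symmetry, let $z>0$. Then $u_2\ge U_2$, $u_1<U_1$, and

$$\partial_s\psi_2/u_2\le1+z|U_2'|/U_2 .$$

Either $u_1=0$ or $z=(U_1-u_1)/g(u_1)$. In both cases, (1) gives $u_1z\le(U_1-u_1)\Gamma(U_1)$. Concavity of $\Gamma$ gives

$$\partial_s\psi_1\le-U_1+|U_1'|\big(\Gamma(U_1)-\Gamma(u_1)\big)\le-U_1+(U_1-u_1)\Gamma(U_1)\frac{|U_1'|}{U_1}.$$

Combining these estimates with Lemma 1(a),

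$$\partial_s\psi_1+\frac{u_1}{u_2}\partial_s\psi_2\le-(U_1-u_1)\Big[1-\Gamma(U_1)\Big(\frac{|U_1'|}{U_1}+\frac{|U_2'|}{U_2}\Big)\Big]<0 .$$

Up to sign, the left side is the Jacobian determinant divided by $u_2$. ∎

### A.3 A Chain with a Bounded Signal

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$.

Let $y=(y_1,\dots,y_L)\in(\mathbb R^D)^L$. Each *target* $e_i\in\mathbb R^D$ is $8$ times a standard basis vector. Put $r_i=\|y_i-e_i\|$, and say that $y$ *hits* target $i$ if $r_i<3$. A given $y$ can hit at most one of the $D$ candidates for $e_i$. Define

$$h(y)=\sum_{i=1}^L\Big[\int_0^{\|y_i\|}\phi(v-8)\,dv+\phi(r_i/3)-1\Big],$$

$$b(y)=c_0\sum_{i=1}^L\big(1-\phi(A_i)\big)\,\phi\Big(\frac{r_i-2}{30}\Big),\qquad A_i=\sum_{l<i}\phi(r_l-1)^2 .$$

**Lemma 3.** *For a small absolute constant $c_0>0$, the following hold with absolute constants.*

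*(a) $h(0)=0$, $\|\nabla h\|\le C\sqrt L$ and $\|\nabla^2h\|\le C$. Also, $-h(y)$ is at most the number of targets hit by $y$.*

*(b) $0\le b\le1$, $\|\nabla b\|\le1$ and $\|\nabla^2b\|\le1$.*

*(c) The value and gradient of $h$ at $y$ are determined by the targets that $y$ hits. Those of $b$ are determined by these targets together with the first target that $y$ misses.*

*(d) If $y$ misses some target, then $\|\nabla(h+\zeta b)(y)\|\ge c\,\zeta$ for every $\zeta\in[0,1]$.*

*Proof.* Part (a) holds because $h$ is a sum over separate blocks, each with bounded first and second derivatives.

The $i$-th term of $b$ vanishes with all its derivatives unless $r_i>2$ and $A_i<1$. The latter condition forces $r_l<2$ for all $l<i$, so at most one term is active at any point. There, $\|\nabla A_i\|^2\le CA_i\le C$, and $\nabla^2A_i$ is block diagonal with bounded blocks. This proves (b). Terms after the first missed target are inactive, and $\phi(r_i/3)$ is constant for $r_i\ge3$, which proves (c).

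For (d), take the first $i$ with $r_i>1$, so that $A_i=0$. Differentiate along the unit vector $(y_i-e_i)/r_i$ in block $i$. The integral in $h$ contributes at least $\phi(\|y_i\|-8)(\|y_i\|-8)/r_i$. This is always non-negative, and it is at least $1/3$ when $r_i\ge24$.

If $r_i\le2$, the remaining terms contribute at least $\frac13\min_{[1/3,2/3]}\phi'-Cc_0$, which is a positive constant for small $c_0$. If $r_i\ge2$, only the $i$-th term of $b$ contributes, and the remaining terms give

$$\frac13\phi'(r_i/3)+\frac{\zeta c_0}{30}\,\phi'\Big(\frac{r_i-2}{30}\Big).$$

This is non-negative. It is at least $c\,\zeta$ on $[2,24]$, because the two derivatives have no common zero there. ∎

## B Proof of the Lower Bound

It suffices to treat $K=2$, since further objectives can repeat $f^2$. In this appendix, constants in $O(\cdot)$ may depend on the fixed parameters and on $\kappa$, but not on $\epsilon$, $D$, the targets or the point $x$.

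### B.1 Construction

Cover $[-R,R]$ by open intervals $I_1,\dots,I_J$, with each point in at most two of them. Choose them so short that $U_1,U_2,w_1^*,w_2^*$ each vary by at most a factor of two on every interval. Let $\pi_1,\dots,\pi_J\ge0$ be a smooth partition of unity on $[-R,R]$ subordinate to this cover.

Pick $s_j\in I_j$, and let $k_j$ be an index given by Lemma 1(b) at $s_j$. Set

$$\mu_j=U_{k_j}(s_j),\qquad \alpha_j=w^*_{k_j}(s_j),\qquad S=c_1\min\{\sigma,\kappa m\},\qquad \lambda_j=S/g(\mu_j),$$

where $c_1\le2^{-\nu-4}$ is small and depends only on $\nu$. None of these quantities depends on $\epsilon$. With a large absolute constant $C_1$, set

$$\gamma=C_1\epsilon,\qquad p_j=\Big(\frac{\gamma}{4\alpha_jS}\Big)^2,\qquad L=\Big\lceil\frac{\kappa\Delta}{\gamma\min_j\lambda_j}\Big\rceil+1 .$$

For small $\epsilon$, every $p_j$ is below $1$. Take $J$ chains $(h_j,b_j)$ of length $L$, with all targets independent and uniform. We use three further functions:

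- $\tilde\psi_k$ is the mollification of $\psi_k$ at scale $\epsilon$. Its value and gradient are within $O(\epsilon)$ of those of $\psi_k$, and its Hessian is $O(1)$.
- $\chi$ is a fixed smooth cutoff with values in $[0,1]$. It equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$.
- $\theta$ is smooth with bounded first and second derivatives. It satisfies $\theta\ge-2\kappa\Delta$, and $\theta(Y)=Y$ for $Y\ge-\kappa\Delta$.

Let $x=(z,t,y^1,\dots,y^J)$ and $x_0=0$, and write $s=R\sin(\sqrt\epsilon\,t)$. Define

$$Y(x)=\gamma\sum_j\lambda_jh_j(y^j/\lambda_j),\qquad B_j(x)=S\lambda_j\,\pi_j(s)\,\chi(z/\lambda_j)\,b_j(y^j/\lambda_j).$$

With independent $\xi_j\sim\mathrm{Bernoulli}(p_j)$, the sample losses are

$$f^k(x;\xi)=\tilde\psi_k(z,s)+\theta(Y(x))+\sum_{j:\,k_j=k}\frac{\xi_j}{\sqrt{p_j}}B_j(x).\tag{5}$$

The coefficient of $B_j$ has mean $\sqrt{p_j}=O(\epsilon)$ and second moment $1$.

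### B.2 Verification of the Assumptions

Since $L=O(1/\epsilon)$, the term $\theta(Y)$ has Hessian $O(\epsilon)$. In the variables $(z,y)$, the gradient of $B_j$ has norm at most $CS$, and its Hessian has norm at most $CS/\lambda_j=Cg(\mu_j)$. All first and second derivatives of $\tilde\psi_k$ and $B_j$ that involve $t$ are $O(\sqrt\epsilon)$ in norm.

**Variance.** If $\pi_j(s)=0$, then $\pi_j'(s)=0$ and $\nabla B_j(x)=0$. Thus at most two chains contribute at any point, and the variance is at most $CS^2\le\sigma^2$ for small $c_1$.

**Smoothness.** Fix $k$ and $x$, and write $u=u_k(z,s)$. The $z$-derivative gives $\|\nabla f^k(x)\|\ge u-O(\epsilon)$. The function $g$ is positive and uniformly continuous on bounded intervals, and $u\le\bar U$. Hence $g(u)\le2g(\|\nabla f^k(x)\|)$ for small $\epsilon$.

For any $x'$, the term $\theta(Y)$ and the derivatives involving $t$ contribute at most $g(0)\|x-x'\|$ to the root-mean-square gradient difference. It therefore suffices to compare the $(z,y)$-gradients of $\tilde\psi_k$ and $B_j$ when $x'$ has the same $t$-coordinate as $x$.

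Averaging Lemma 2(a) bounds the difference for $\tilde\psi_k$ by $g(u+O(\epsilon))|z-z'|\le2g(u)|z-z'|$.

Next take $j$ with $k_j=k$ and $\pi_j(s)>0$. Put $U=U_k(s)\in[\mu_j/2,2\mu_j]$, so that $U\ge\kappa m/4$. Whenever $|z''|\le\lambda_j$, Lemma 2(a) gives

$$|u_k(z'',s)-U|\le g(U)\lambda_j\le2^\nu S\le U/4.\tag{6}$$

If $u\ge U/2$, then $g(\mu_j)\le4^\nu g(u)$, and the Hessian bound on $B_j$ suffices. If $u<U/2$, then (6) shows that $\nabla B_j(x)=0$. In that case either $\nabla B_j(x')=0$, or $u_k(z',s)\ge3U/4$ and

$$\|\nabla B_j(x')\|\le CS\le C\big(u_k(z',s)-u\big)\le Cg(u)|z-z'| .$$

Thus (5) satisfies Assumption 3 with $C_*g$ in place of $g$. The constant $C_*\ge1$ depends only on $\nu$, and in particular not on $\kappa$.

**Initial gap and rescaling.** We have $f^k(0)=O(\epsilon)$. By Lemma 2(b), the initial gap is at most

$$12\nu\sqrt\kappa\,\Delta+2\kappa\Delta+O(\epsilon)\le14\nu\sqrt\kappa\,\Delta .$$

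Now fix $\kappa=(14\nu C_*)^{-2}$. The losses $C_*f^k(x/C_*;\xi)$ then satisfy Assumptions 1–3. This rescaling preserves gradients and multiplies value differences by $C_*\ge1$. Every solution of the rescaled problem therefore gives a solution of (5), and it remains to prove the lower bound for (5).

### B.3 Every Solution Hits Many Targets

Give each target of chain $j$ the weight $\gamma\lambda_j$. The *depth* of $x$ is the total weight of the targets hit by $y^1/\lambda_1,\dots,y^J/\lambda_J$.

**Lemma 4.** *For small $\epsilon$, every $H$-admissible $\epsilon$-Pareto stationary point of (5) has depth greater than $\kappa\Delta$.*

*Proof.* Admissibility gives $\psi_k(z,s)\le H+2\kappa\Delta+O(\epsilon)$, so $(z,s)\in\mathcal A$. By Lemma 2(b), $|ds/dt|=\sqrt{\epsilon(R^2-s^2)}$ is at least a fixed multiple of $\sqrt\epsilon$.

Suppose that $\|\sum_kw_k\nabla f^k(x)\|\le\epsilon$ with $w\in\mathcal W$. The $z$- and $t$-components give

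$$\|w_1\nabla\psi_1(z,s)+w_2\nabla\psi_2(z,s)\|=O(\sqrt\epsilon).$$

The set $\mathcal A\times\mathcal W$ is compact and independent of $\epsilon$. By Lemma 2(c), $|z|+\|w-w^*(s)\|$ therefore tends to zero with $\epsilon$, uniformly over all such $x$ and $w$. Choose $j$ with $\pi_j(s)\ge1/2$. For small $\epsilon$, we have $\chi(z/\lambda_j)=1$ and $w_{k_j}\in[\alpha_j/4,4\alpha_j]$.

Suppose the depth is at most $\kappa\Delta$. Then $Y\ge-\kappa\Delta$, so $\theta'(Y)=1$. By the choice of $L$, some target of chain $j$ is missed. The $y^j$-component of $\sum_kw_k\nabla f^k(x)$ equals

$$\gamma\,\nabla(h_j+\zeta b_j)(y^j/\lambda_j),\qquad \zeta=\frac{w_{k_j}\pi_j(s)}{4\alpha_j}\in\Big[\frac1{32},1\Big].$$

By Lemma 3(d), its norm exceeds $\epsilon$ when $C_1$ is large enough. This is a contradiction. ∎

### B.4 Counting Queries

Consider an algorithm that makes at most $N$ queries. Run it against a simulated oracle that maintains a set of *disclosed* targets, initially empty.

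For each query, the simulator recognizes hits only on targets disclosed in earlier rounds. For each $j$ with $\pi_j(s)>0$ and $\xi_j=1$, it discloses the first target of chain $j$ that is not a recognized hit, if there is one. It then answers as though the recognized hits were the only hits. By Lemma 3(c), the simulated values and gradients are correct until some query hits a target that was not disclosed in an earlier round.

Fix a target. In the simulation, the points chosen before its disclosure depend only on the other targets, the samples and the algorithm's randomness. Counting the output, there are at most $N+1$ such points, and each hits the target with probability at most $1/D$. Take $D\ge4JL(N+1)$. With probability at least $3/4$, the real and simulated runs then agree, and the output hits only disclosed targets.

The queries of a round are chosen before its sample is drawn. By Lemma 1(b), the expected weight disclosed per query is therefore at most

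$$2\max_jp_j\gamma\lambda_j=\max_j\frac{\gamma^3}{8\alpha_j^2Sg(\mu_j)}\le\frac{\gamma^3}{\kappa^\nu Sg(m)} .$$

Suppose that $N\le\kappa^{\nu+1}\Delta Sg(m)/(4\gamma^3)$. By Markov's inequality, the disclosed weight exceeds $\kappa\Delta$ with probability at most $1/4$. By Lemma 4, the algorithm succeeds with probability at most $1/2$ on the random instance, and hence on some fixed instance.

Since $\kappa$ and $c_1$ depend only on $\nu$, and $S\ge c_1\kappa\min\{\sigma,m\}$, this proves Theorem 1. ∎

### B.5 The Scalar Bound

To verify (3), let every objective equal

$$\gamma\lambda h(y/\lambda)+\frac{\xi}{\sqrt{p_0}}\,\sigma\lambda\, b(y/\lambda),\qquad \xi\sim\mathrm{Bernoulli}(p_0),$$

where $\lambda=2\sigma/g(0)$, $p_0=\gamma^2/\sigma^2$ and $L=\lfloor\Delta/(\gamma\lambda)\rfloor-1$. For small $\epsilon$, Lemma 3 gives Assumptions 1–3, and it shows that an $\epsilon$-stationary point must hit all $L$ targets. The argument of B.4 then requires $\Omega(L/p_0)=\Omega(\Delta\sigma g(0)\epsilon^{-3})$ queries.

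## C Proof of the Upper Bound

In this appendix, constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $g,\Delta,\sigma,H,K$. We have $T=O(\epsilon^{-2})$, and every epoch has length $\Theta(\epsilon^{-1})$. Hence there are $O(\epsilon^{-1})$ epochs.

### C.1 Tracking Error

For this subsection, let the recursion run for all $T$ iterations, ignoring the stopping rules.

Call an epoch of objective $k$ *regular* if, at its starting point, $\|\nabla f^k\|\le\bar\mu$ and the pilot has error at most $\bar m$. Then $\mu^k=\max\{\bar m,\hat u-2\bar m\}$, and the starting gradient has norm at most $4\mu^k$.

During the epoch, the path has length at most $\sigma/g(5\mu^k)$, so the gradient changes by at most $\sigma\le\bar m$. Consequently, every point $x$ on that path satisfies

$$\|\nabla f^k(x)\|\le5\mu^k,\qquad \mu^k\le\max\{\bar m,\|\nabla f^k(x)\|\}.\tag{7}$$

Put $e_t^k=\beta^k\|v_t^k-\nabla f^k(x_t)\|$ in regular epochs, and $e_t^k=0$ otherwise. Let $e_t=\max_ke_t^k$.

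**Lemma 5.** *With probability $1-o(1)$, every pilot has error at most $\bar m$, and $\sum_{t<n}e_t\le54\delta n$ for all $n\le T$.*

*Proof.* By Chebyshev's inequality, each pilot fails with probability at most $\epsilon^{3/2}$. A union bound gives the first claim.

Condition on the history through the pilot of a regular epoch. By (7) and Assumption 3, each incremental update adds conditional variance at most $\sigma^2/(q^2S_2)$ to a copy. For each copy, the process

$$(\beta^k)^2\Big[\text{squared error}+(\text{number of remaining updates})\cdot\frac{\sigma^2}{q^2S_2}\Big]$$

is thus a non-negative supermartingale with initial mean at most $2\delta^2$. The copies use conditionally independent samples, so a product of these processes over distinct copies is also a supermartingale.

Apply Ville's inequality to each product of $Q/2$ copies. The probability that, at some time in the epoch, at least half of the copies have weighted error above $r$ is at most

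$$2^Q(2\delta^2/r^2)^{Q/2}\le(3\delta/r)^Q .$$

Suppose that more than half have weighted error at most $r$. The selected ball then has weighted radius at most $2r$ and contains one of them, so the selected copy has weighted error at most $3r$. Hence the maximum $X$ of $e_t^k$ over the epoch satisfies $\mathbb P(X>r)\le(9\delta/r)^Q$. Since $Q\ge4p$, integration gives

$$\mathbb EX^p\le(18\delta)^p,\qquad \mathbb EX^{2p}\le2(9\delta)^{2p}.$$

These conditional bounds hold trivially for irregular epochs.

Put $n_0=\epsilon^{-7/4}$. An epoch starting before $n_0$ has $\mathbb P(X>18\delta)\le\epsilon^2$. A union bound proves the second claim for $n\le n_0$.

For larger $n$, fix $k$ and index its epochs by $i$. The partial sums of

$$q_i\big(X_i^p-\mathbb E[X_i^p\mid\text{history through pilot }i]\big)$$

form a martingale with total variance $O(\epsilon^{-3})\delta^{2p}$. By Doob's inequality, they stay below $n_0\delta^p$ with probability $1-O(\sqrt\epsilon)$. On this event, for every $n\ge n_0$,

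$$\sum_{t<n}(e_t^k)^p\le(n+\max_iq_i)(18\delta)^p+n_0\delta^p\le3n(18\delta)^p .$$

Take a union bound over $k$ and sum these inequalities. Hölder's inequality gives $\frac1n\sum_{t<n}e_t\le(3K)^{1/p}\cdot18\delta\le54\delta$. ∎

From now on, we work on the event of Lemma 5.

### C.2 A Potential that Enforces the Budget

Write $m=m_H$, and define

$$W(v)=\int_0^v\omega_m(M(r))\,dr,\qquad \Phi_k(x)=\vartheta\big(f^1(x)-f^{1,*}\big)+W\big(f^k(x)-f^{k,*}\big).$$

Then $\Phi_k\ge0$ and $\Phi_k(x_0)\le2\Delta$. The function $W$ is concave and strictly increasing.

**Lemma 6.** *If $\Phi_k(x)\le\Phi_k(x_0)$ for all $k$, then $x$ is $H$-admissible.*

*Proof.* Let $v_0\le\Delta$ and $v$ be the gaps of $f^k$ at $x_0$ and $x$. The hypothesis gives $W(v)\le W(v_0)+\vartheta\Delta$. By concavity and (2),

$$W(v_0+H)-W(v_0)\ge W(\Delta+H)-W(\Delta)\ge\vartheta\big(W(2\Delta+H)-W(\Delta)\big)=\vartheta\Delta .$$

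Hence $v\le v_0+H$. ∎

**Lemma 7.** *Suppose that $x_t$ is $H$-admissible and all current epochs are regular. For small $\epsilon$ and every $k$,*

$$\Phi_k(x_{t+1})-\Phi_k(x_t)\le-\eta\big(a\|d_t\|-2e_t-2\delta\big),\qquad \mathcal R(x_t)\le\frac{\|d_t\|+2e_t}{a}.$$

*Proof.* Let $x$ lie on the segment from $x_t$ to $x_{t+1}$, and put $\zeta=W'(f^k(x)-f^{k,*})$. Proposition 1 and (7) give

$$\zeta\le\omega_m(\|\nabla f^k(x)\|)\le\omega_{\bar m}(\mu^k)=\omega^k\le\beta^k .$$

Each true gradient changes by at most $\delta$ along the segment. Thus $\nabla\Phi_k(x)$ is within $2(e_t+\delta)$ of

$$\vartheta v_t^1+\zeta v_t^k=\frac{\zeta}{\omega^k}\,G_t^k+\Big(1-\frac{\zeta}{\omega^k}\Big)\frac{\vartheta}{\vartheta+\omega^1}\,G_t^1 .$$

The two coefficients are non-negative, and we claim that their sum is at least $a$.

- If $H\ge\Delta$, then $\vartheta\ge1/2$, and the sum is at least $1/3$.
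- If $H<\Delta$, then (2) gives $\Delta\le2\Delta m/M(\Delta)$, so $M(\Delta)\le2m$. For small $\epsilon$, the gap at $x$ is at most $3\Delta$. The sum is therefore at least $\zeta\ge\omega_m(6m)\ge a$.

The minimum-norm property gives $\langle G_t^l,d_t\rangle\ge\|d_t\|^2$ for every $l$. Integrating along the segment proves the first inequality.

For the second, write $d_t=\sum_kw_kG_t^k$ with $w\in\mathcal W$. Replacing the estimates by true gradients changes this vector by at most $2e_t$. The result is a non-negative combination of gradients with total weight $\vartheta+\sum_kw_k\omega^k$. By the same two cases, this weight is at least $a$. ∎

### C.3 Stopping Time and Convergence

Let $n\le T$. Suppose that $x_0,\dots,x_{n-1}$ are admissible and that the stopping test fails at each of these iterations. By Proposition 1, all epochs encountered so far are regular. Lemmas 5 and 7 give

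$$\Phi_k(x_n)\le\Phi_k(x_0)-\eta\Big(a\sum_{t<n}\|d_t\|-110\delta n\Big)\le\Phi_k(x_0)-\eta\delta n .$$

By Lemma 6, $x_n$ is admissible. Since $\Phi_k\ge0$, we also have $n<T$.

By induction, the test succeeds after some number $\tau\le T$ of iterations, and $x_0,\dots,x_{\tau-1}$ are all admissible. The stopping test and Lemma 7 give

$$\frac1\tau\sum_{t<\tau}\mathcal R(x_t)\le\frac{\delta}{a}\Big(\frac{111}a+108\Big)\le\frac\epsilon4 .$$

By Markov's inequality, the output is admissible and $\epsilon$-Pareto stationary with probability at least $3/4-o(1)\ge2/3$.

### C.4 Sample Complexity

The pilots cost $O(\epsilon^{-5/2})$ queries. The extra copies in early epochs cost $O(\epsilon^{-11/4}\log(1/\epsilon))$, and the other copies in unfinished epochs cost $O(\epsilon^{-2})$. All these terms are $o(\epsilon^{-3})$.

In a completed epoch, the average cost per iteration and per copy is at most

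$$\frac{S_1+2qS_2}{q}\le4(\beta^k)^2g(5\mu^k)\,\frac{\sigma\eta}{\delta^2}.$$

For $k\ge2$, the definition of $\omega_{\bar m}$ gives $(\beta^k)^2g(5\mu^k)\le5^\nu g(\bar m)$. For $k=1$ and $\mu^1\le12\bar m$, the same quantity is at most $60^\nu g(\bar m)$. Since $\eta T\le3\Delta/\delta$, these epochs cost at most

$$CK\log(2K)\,\Delta\sigma g(\bar m)\,\epsilon^{-3}.$$

It remains to count iterations with $\mu^1>12\bar m$. There are none if $H<\Delta$, because then $\bar\mu\le4\bar m$. If $H\ge\Delta$, then at such an iteration (7) gives $\vartheta\|\nabla f^1(x_t)\|\ge6\bar m$, and $\omega^k\|\nabla f^k(x_t)\|\le5\bar m$ for all $k$. Therefore $\|d_t\|+2e_t\ge\bar m$.

By the stopping test and Lemma 5, $\sum_{t<\tau}(\|d_t\|+2e_t)=O(\epsilon^{-1})$. There are thus $O(\epsilon^{-1})$ such iterations, and they cost $O(\epsilon^{-2})$ queries in total. This proves the first bound of Theorem 2.

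For $H=\infty$, discard all objectives except $f^1$. Use $\vartheta=1$, $W=0$, $\bar m=\sigma$ and $\bar\mu=\max\{\sigma,M(\Delta)\}$. The argument for $H\ge\Delta$ applies with the invariant $f^1(x_t)\le f^1(x_0)$ in place of admissibility, and gives the second bound. ∎

## D Auxiliary Results

### D.1 Proof of Proposition 1

Assume $U=\|\nabla f(x)\|>0$. Let $\upsilon:[0,U/g(0)]\to[0,U]$ be the inverse of the decreasing function $u\mapsto(U-u)/g(u)$. Definition 2, applied with base point $y$, gives

$$U-\|\nabla f(y)\|\le g(\|\nabla f(y)\|)\,\|x-y\| .$$

Hence $\|\nabla f(y)\|\ge\upsilon(r)$ whenever $\|x-y\|\le r$. The field $-\nabla f/\|\nabla f\|$ is therefore continuous on the open ball of radius $U/g(0)$ around $x$. By Peano's theorem, it has a unit-speed integral curve from $x$, defined for all $r<U/g(0)$. Following this curve gives

$$f(x)-\inf f\ge\int_0^{U/g(0)}\upsilon(r)\,dr=\int_0^U\frac{U-u}{g(u)}\,du=\Psi(U).\qquad∎$$

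### D.2 Proof of Corollary 2

As $H\to\infty$, the left side of (2) increases to

$$I(m)=\int_{M(\Delta)}^\infty\omega_m(u)\Gamma(u)\,du .$$

Suppose that $m_H>\sigma$ for every finite $H$. Then $I(\sigma)\le\Delta$, so $\omega_\sigma$ is integrable. Since it is non-increasing, $u\,\omega_\sigma(u)\to0$. Thus $\omega_\sigma(u)=\sqrt{g(\sigma)/g(u)}$ for all large $u$, and $\int^\infty g^{-1/2}<\infty$. If this integral diverges, some finite $H$ must therefore have $m_H\le\sigma$. Theorem 2 and (3) give part 1.

If the integral converges, then $g$ is unbounded and $\Gamma$ is bounded. For each fixed $m\ge\sigma$, we have $\int_0^\infty\omega_m\Gamma<\infty$. Once $\Delta$ exceeds this number, $m_H>m$ for every finite $H$. Theorems 1 and 2 then bound the expression in part 2 from below by $c\,g(m)/g(\sigma)$. Letting $m\to\infty$ completes the proof. ∎

### D.3 Calculation of Table 2

For $g(u)=1+u^\rho$ and $v\ge2$, inequality (1) gives

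$$M(v)\asymp\begin{cases}v^{1/(2-\rho)},&\rho<1,\\ v/\log v,&\rho=1,\\ v,&\rho>1.\end{cases}$$

If $\rho\le2$, then $g(u)/u^2$ is non-increasing, so $\omega_m(u)=\min\{1,m/u\}$. Since $m_H\le2M(\Delta)$, equation (2) becomes

$$m_H\asymp\Delta\Big/\int_\Delta^{\Lambda\Delta}\frac{dv}{M(v)} .$$

In the three cases above, the integral is of order $(\Lambda\Delta)^{(1-\rho)/(2-\rho)}$, $\log\Lambda\cdot\log(\Lambda\Delta)$ and $\log\Lambda$, respectively. This gives the first four rows.

If $\rho>2$, then (2) gives

$$\Delta\le\sqrt{g(m_H)}\int_\Delta^\infty\frac{dv}{\sqrt{g(M(v))}}\lesssim\sqrt{g(m_H)}\,\Delta^{1-\rho/2}.$$

Hence $\Delta^\rho\lesssim g(m_H)\le g(M(2\Delta))\lesssim\Delta^\rho$.

Finally, $\varphi(u)\le u^{2-\rho}$ gives $\widetilde M\ge\Delta^{1/(2-\rho)}$ for $\rho<2$. For $\rho\ge2$, the function $\varphi$ is bounded, so the growth assumption of Zhuo et al. fails. ∎
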